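# Starting points for Moving Particles: a deterministic choice which removes the finite-population bias to every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moving Particles method estimates a small probability $p$ by pooling the move counts of many independent runs of $N$ particles. In practice each move is a Markov chain started from another particle. We ask which particle this should be. With a uniform choice, or with Walter's rule of avoiding sons, the mean count per particle can be wrong by order $1/N$, and pooling does not reduce this error.

We give an explicit deterministic choice with two properties. (1) For arbitrary invariant kernels, with no mixing assumption, the path of each particle is within $O(N^{-a})$ of the ideal one in total variation, for every $a$. (2) For reversible kernels which are geometrically ergodic uniformly in the level, a coarse ladder of levels and a burn-in of order $a\log a$ give the bound $O(N^{-a}\log 1/p)$ uniformly in small $p$. The kernel and the estimator are unchanged.

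*Keywords:* Rare event simulation, Multilevel Splitting, nested sampling, MCMC, parallel algorithms

## 1. Introduction

**Context.** Let $X$ be a random vector with law $\mu$, let $g$ be a limit-state function, and let $p=\mathrm P[g(X)>q]$ be small. The Moving Particles method of Walter [17] builds on Guyader *et al.* [9]. A particle at level $u$ is redrawn from $\mu$ conditioned on $\{g>u\}$ until it passes $q$, and its number of moves is Poisson with mean $\log 1/p$. Hence $n_c$ cores can each move $N$ particles and add up their counts. The merging of nested sampling runs [15] rests on the same fact.

In practice a move consists of $T$ steps of a Markov chain started from another particle on the same core, which we call the *donor*. Walter draws the donor at random, excluding the sons of the moving particle, and recommends $N\ge10$ on experimental grounds. An error in the mean count is common to all cores, so it survives pooling. We ask how small this error can be made by the choice of donors alone.

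**Splitting with Markov kernels.** Splitting with fixed levels is unbiased for $p$ [4, 13]. So is adaptive splitting of Markov trajectories restarted at their crossing times [2]. For adaptive levels and MCMC moves, consistency and a central limit theorem are available when a fixed proportion of particles is replaced at each step [5, 13]. These results concern the estimator of one run. Pooling counts requires instead that each run be accurate, in mean, for $\log p$.

**Bias of particle systems.** A bias of order $1/N$ is the usual limit on averaging independent particle populations [16]. For smooth mean-field diffusions it can be cancelled by signed extrapolation over several population sizes [6]. Sparse interaction graphs have been used in Sequential Monte-Carlo to retain stability with little communication [14, 18].

Our argument borrows several ideas. Graham and Méléard [8] bound the distance from a particle system to its limit by the probability of a loop in an interaction graph. Avoiding short loops by design goes back to Gallager's codes [7], and doing so with matrices modulo an integer to Margulis [11]. Recursions on trees and their approximation by local rules are treated in [1, 10]. We know of no earlier use of these ideas to choose starting points in splitting or nested sampling.

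**Main results.** We index the particles by $2\times2$ matrices modulo an integer and find each donor by one matrix product. Every particle then follows the ideal Poisson dynamics up to an error smaller than any power of $N$, even with a single Metropolis step per move. Under geometric ergodicity the error is at most $CN^{-a}(1+\log1/p)$, with $a$ of order $T/\log T$ (Theorem 1). In contrast, the two usual rules can have a bias of order $1/N$ with kernels arbitrarily close to perfect (Theorem 2).

## 2. Choosing the starting points

### 2.1. Ideal case

We assume that $g(X)$ has a continuous *cdf* and write
$$\mu_u=\mu(\,\cdot\mid g>u),\qquad \Lambda(u)=-\log \mathrm P[g(X)>u],\qquad t=\Lambda(q)=\log 1/p .$$
An *ideal path* from level $\ell$ starts with a point of law $\mu_\ell$ and moves from each position $x$ to a point of law $\mu_{g(x)}$. The levels of its moves form a Poisson process with mean measure $d\Lambda$ above $\ell$ [9, 17].

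For a path $\xi$, let $\xi(u)$ be its first position with $g>u$, and $\xi(u-)$ its first position with $g\ge u$. For an ideal path started at $x$, the point $\xi(u)$ has law
$$P_u(x,\cdot)=\mathbf 1_{g(x)>u}\,\delta_x+\mathbf 1_{g(x)\le u}\,\mu_u ,$$
and $\mu_vP_u=\mu_u$ for $v\le u$. Thus an ideal path provides an exact sample of $\mu_u$ at every fixed level $u$, and $\xi(u-)=\xi(u)$ almost surely.

### 2.2. Moves with a finite burn-in

Let $K_u(x,\cdot)$ be the law of the point returned after the whole burn-in at level $u$, starting from a point $x$ with $g(x)\ge u$. We assume only that it is measurable in $(u,x)$, is carried by $\{g>u\}$, and satisfies $\mu_uK_u=\mu_u$. Any convention may be used when $g(x)=u$. Rejections, and hence ties between particles, are allowed.

**Algorithm 1** (One run of $N$ particles).

- Draw $N$ independent points from $\mu$.
- While the lowest level $u$ in the population is at most $q$, for each particle at level $u$:
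  - choose a donor, and let $x$ be its position before this iteration;
  - move the particle to a draw from $K_u(x,\cdot)$.
- Return the total number $M$ of moves.

Let $|K_u-\mu_u|$ be the positive kernel which assigns to $x$ the total variation measure of $K_u(x,\cdot)-\mu_u$. We measure the quality of the burn-in by
$$\rho=\sup_{u\le q}\big\|\,|K_u-\mu_u|\,\big\|_{L^2(\mu_u)\to L^2(\mu_u)} .$$
Invariance alone gives $\rho\le2$.

### 2.3. A deterministic rule

Suppose that the donor's path is ideal and independent of the past of the moving particle. Then the starting point has law $\mu_u$, and by invariance so has the new position, whatever the burn-in. Errors can therefore come only from loops, in which one particle influences a move by two routes. The following rule has no short loop.

Fix $m\ge2$. The particles occupy *seats* indexed by $SL_2(\mathbb Z/m\mathbb Z)$, so that $m^3/2\le N\le m^3$. Put
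$$S_k=\begin{pmatrix}k+1&k\\1&1\end{pmatrix},\qquad k\ge0 .$$
Fix a ladder $-\infty=\ell_0<\dots<\ell_n=q$ and let $\Delta_i=\Lambda(\ell_i)-\Lambda(\ell_{i-1})$. *Stage* $i$ consists of the moves at levels in $(\ell_{i-1},\ell_i]$. The ladder serves only to choose donors, and $n=1$ is allowed.

**Algorithm 2** (Choice of the donors).

- For its $k$-th move in a stage, $k\ge1$, the particle in seat $A$ takes as donor the particle in seat $AS_k$.
- Between two stages, the particle in seat $AS_0$ goes to seat $A$, for every $A$.

**Theorem 1.** *Let $a\ge1$ be an integer and $s=6(a+1)$. Assume one of the following.*

- **(H1)** *$n=1$, with no condition on $\rho$.*
- **(H2)** *$\Delta_i\le4s$ for all $i$, $\Delta_i\ge2s$ for $i<n$, and $\rho\le(20s)^{-(s+1)}$.*

*Then Algorithm 1 with the donors of Algorithm 2 has these properties.*

1. *The law of the whole path of any given particle is within $CnN^{-a}$, in total variation, of that of an ideal path stopped on passing $q$.*
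2. *The run can be coupled with a random variable $\widetilde M$ such that*
$$\mathrm E[\widetilde M]=N\log1/p,\qquad \operatorname{var}[\widetilde M]\le CnN,\qquad \mathrm P[M\ne\widetilde M]\le CnN^{-a}.$$

*Under (H1), $C$ depends only on $a$ and $p$. Under (H2), $C$ depends only on $a$, and $n\le1+\log 1/p$.*

Under (H1) the algorithm does not depend on $a$, so its error is smaller than every power of $N$. This covers both kernels of [17], in any dimension and with $T=1$. All proofs are in the appendix.

### 2.4. Practical implementation

**The burn-in.** Suppose that the kernels are reversible and geometrically ergodic with constants independent of the level. That is, for some positive finite functions $V_u$,
$$|K_u-\mu_u|V_u\le C_0e^{-T/T_0}\,V_u .$$
This is the usual conclusion of drift and minorisation conditions [12, Chapter 16]. The kernel $|K_u-\mu_u|$ is symmetric with respect to $\mu_u$, so the Schur test gives $\rho\le C_0e^{-T/T_0}$. Condition (H2) then asks for a burn-in of order $T_0\,a\log a$, independent of $p$ and $N$.

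**The ladder.** A short independent pilot run provides it. Indeed $|K_u^J-\mu_u|\le|K_u-\mu_u|^J$, so a stationary chain with kernel $K_u^J$ can be coupled with an iid sequence, with failure probability at most $\rho^J$ per step. An empirical quantile of $O_a(\log(n/\eta))$ iid draws, capped at $q$, is an admissible next level except with probability $\eta/n$. The next draw above it starts the following stage. Taking $J=O_a(\log(n/\eta))$, the pilot costs $O_a(n\log^2(n/\eta))$ moves and fails with probability $O(\eta)$.

## 3. Application to extreme probabilities estimation

### 3.1. Statistical analysis of the estimator

From independent runs with counts $M_1,\dots,M_{n_c}$, the estimator of [17] is
$$\widehat p=\Big(1-\frac1{Nn_c}\Big)^{M_1+\dots+M_{n_c}} .$$
As $n_c\to\infty$ it converges to $p\,e^{-b_N}$, where $b_N=\mathrm E[M]/N-\log1/p$.

**Corollary 1.** *In the setting of Theorem 1, for $\delta\in(0,1]$,*
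$$\mathrm P\big[\,|\log(\widehat p/p)|>\delta\,\big]\le Cn\Big(\frac1{Nn_c\delta^2}+\frac{n_c}{N^a}\Big).$$
*Moreover $|b_N|\le C\big(n+\|M/N\|_{L^2}\big)\sqrt{nN^{-a}}$.*

The particles of a run remain dependent, so $M$ need not be Poisson. Error bars should be taken from the spread of the counts between cores.

### 3.2. Comparison with other strategies

Under (H2), with $t\ge1$, a precision $\delta$ is reached at fixed confidence with
$$Nn_c\asymp t/\delta^2,\qquad N\asymp(t/\delta)^{2/(a+1)} .$$
The total number of moves is of order $t^2/\delta^2$, as in the ideal case, while the population on each core is an arbitrarily small power of $t/\delta$.

One could instead average unbiased estimates of $p$ from separate runs. Even an ideal run has relative variance $p^{-1/N}-1$ [9], so this keeps the ideal total cost only when $N\gtrsim t$. One could also lengthen the burn-in by a factor of order $\log(t/\delta)$, which multiplies the total cost by that factor.

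## 4. Example

We compare Algorithm 2 with two random rules. The *uniform rule* draws the donor among all other particles. *Walter's rule* also excludes those whose current point was generated from the current point of the moving particle, unless this leaves nobody.

Consider a system with two failure modes. Let $X=(\sigma,Y)$ and $g(X)=Y$, where $\sigma=\pm1$ is uniform. Given $\sigma$, the variable $Y>0$ has hazard rate $1+\theta(u)\sigma$, with $\theta=1/2$ on $[1,1+\varepsilon)$ and $\theta=0$ elsewhere. Take
$$K_u(x,\cdot)=\lambda\,\mu_u(\,\cdot\mid\sigma=\sigma(x))+(1-\lambda)\,\mu_u .$$
These kernels are reversible, create no replicas and have $\rho\le2\lambda$. Inheritance of a mode from the starting point is also the mechanism in Buchner's Moran model of mode collapse [3].

**Theorem 2.** *For every $\lambda\in(0,1]$ there are $\varepsilon\in(0,1]$, $c_0>0$ and $N_0$ such that, under the uniform rule and under Walter's rule,*
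$$b_N\ge c_0/N\qquad\text{for all }N\ge N_0\text{ and }q\ge2 .$$
*For the same model and fixed $q$, Algorithm 2 with $n=1$ gives $b_N=O(N^{-a})$ for every $a$.*

With either random rule, the pooled estimator therefore converges to a value below the true failure probability. Excluding the sons does not suffice, because the father remains eligible.

## 5. Perspectives

Our bounds are asymptotic and their constants are large. The proof needs $\sqrt m$ to exceed the number of moves of a particle in a stage, so it says nothing about the populations of 10 to 1000 particles used in [17]. We have made no numerical tests. Two questions remain open:

- Which schedule is best for a given small $N$?
- Is the exponent $T/\log T$ optimal among all rules, including adaptive ones?

## Appendix

Throughout A.1–A.4, $C$ has the dependence stated in Theorem 1 and may change from line to line.

### A.1. Words, cells and a construction of the run

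A *word* is a finite sequence $w=k_1\dots k_j$ of nonnegative integers. Put
$$S_w=S_{k_1}\cdots S_{k_j},\qquad h(w)=(k_1+2)\cdots(k_j+2),\qquad h(\emptyset)=1.$$

**Lemma 1.** *Distinct words with $h(w)<m$ have distinct matrices $S_w$ modulo $m$. At most $3r^2$ words have $h(w)<r$.*

*Proof.* We have $S_k=R^kL$, with $R=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $L=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. These two matrices send the open positive quadrant to opposite sides of the diagonal. The factors of a product of $R$'s and $L$'s can thus be read off in turn from the image of $(1,1)$, so $w\mapsto S_w$ is injective over $\mathbb Z$.

The largest column sum is submultiplicative, so the entries of $S_w$ lie in $[0,h(w)]$. This proves the first claim. The second follows from $\sum_wh(w)^{-2}=(2-\pi^2/6)^{-1}<3$. ∎

A *cell* $c=(A,i)$ is a seat together with a stage. Its donors are the cells $ck=(AS_k,i)$, $k\ge1$. Its predecessor, if $i\ge2$, is $c0=(AS_0,i-1)$. This defines $cw$ for every word with at most $i-1$ zeros, and we call such words *admissible* for $c$.

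Give each cell $c=(A,i)$ an independent collection $\omega_c$ of independent variables:

- uniform variables $U_1,U_2,\dots$;
- an *exit point* $Z$ of law $\mu_{\ell_i}$;
- a spare entry point $\zeta_0$ of law $\mu_{\ell_{i-1}}$;
- spare ideal paths $\zeta_1,\zeta_2,\dots$ for stage $i$.

Given an entry point $x_0$ and paths $\xi_1,\xi_2,\dots$, we define a path $\Psi_c(x_0,\xi_1,\xi_2,\dots)$ with positions $x_0,x_1,\dots$. If $v=g(x_{k-1})>\ell_i$, it stops. Otherwise move $k$ is made as follows, with all draws taken from $U_k$.

1. Set $x=\xi_k(v-)$.
2. Draw a candidate $y$ from $\mu_v$. If it is the first candidate of this path with $g(y)>\ell_i$, replace it by $Z$.
3. Accept $x_k=y$ with probability $\frac{d(K_v(x,\cdot)\wedge\mu_v)}{d\mu_v}(y)$. On rejection, draw $x_k$ from the normalised measure $(K_v(x,\cdot)-\mu_v)_+$.

The point $Z$ is read at most once and replaces a variable with the same conditional law. Each candidate therefore has law $\mu_v$ given the past, and $x_k$ has law $K_v(x,\cdot)$.

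We run the algorithm with these moves, taking the points $\zeta_0$ of stage 1 as the initial population. Its paths are determined by the equations
$$\xi_c=\Psi_c\big(\xi_{c0}(\ell_{i-1}),\xi_{c1},\xi_{c2},\dots\big),\tag{1}$$
where the first argument is $\zeta_0$ if $i=1$. Any family of paths with finitely many moves which solves (1) coincides with the run, by induction on the levels of the moves in increasing order.

### A.2. Paths computed on a tree

A *tree for $c$* is a finite, nonempty, prefix-closed set $\mathcal T$ of admissible words on which $w\mapsto cw$ is injective. We define paths $\xi_w$, $w\in\mathcal T$, from the leaves to the root by applying $\Psi_{cw}$. Its input number $k$ is $\xi_{wk}$ if $wk\in\mathcal T$ (the last point of that path if $k=0$). Otherwise it is the spare $\zeta_k$ of the cell $cw$. We write $\xi[c,\mathcal T]$ for the path at the root.

**Lemma 2.** *Let $\mathcal T\subseteq\mathcal U$ be trees for $c$. Let $\mathcal F_k$ be generated by*

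- *the $\omega_{cw}$ for nonempty $w\in\mathcal U$ with first letter at most $k$;*
- *the variables $\zeta_0,\dots,\zeta_k,U_1,\dots,U_k$ of the cell $c$;*
- *the first $k$ candidates of $\xi[c,\mathcal T]$.*

*Then $\xi[c,\mathcal T]$ is ideal. Given $\mathcal F_k$, it continues from $x_k$ as an ideal path.*

*Proof.* We argue by induction from the leaves, so the entry point has law $\mu_{\ell_{i-1}}$ and the other inputs are ideal. The level $v$ of move $k+1$ is $\mathcal F_k$-measurable. By injectivity, input $k+1$ is independent of $\mathcal F_k$, $Z$ and $U_{k+1}$ jointly. Given $\mathcal F_k$, the starting point and the candidate are thus independent with law $\mu_v$. Hence $x_{k+1}$ has law $\mu_vK_v=\mu_v$. ∎

Let $B_r$ be the set of admissible words with $h(w)<r$. By Lemma 1 it is a tree when $1<r\le m$.

**Lemma 3.** *Assume (H1) or (H2), and let $r>1$. If $\mathcal T$, $\mathcal T'$ and their union are trees for $c$ containing $B_r$, then*
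$$\mathrm P\big[\xi[c,\mathcal T]\ne\xi[c,\mathcal T']\big]\le Cr^{-s}.$$

*Proof.* For a finite measure $\nu\ll\mu_u$, put $\|\nu\|_u=\|d\nu/d\mu_u\|_{L^2(\mu_u)}$. This norm bounds the mass of $\nu$. By Jensen's inequality and by duality respectively,
$$\|\nu P_u\|_u\le\|\nu\|_v\quad(v\le u),\qquad \big\|\nu\,|K_v-\mu_v|\,\big\|_v\le\rho\|\nu\|_v .\tag{2}$$

Let $\xi_w,\xi'_w$ be the paths at $w$ in the two computations, read as the corresponding spare when $w$ is absent from the tree. Let $\beta_w(u)$ be the larger of
$$\big\|\mathrm P[\xi_w(u)\ne\xi'_w(u),\ \xi_w(u)\in\cdot\,]\big\|_u$$
and the same quantity with the two paths exchanged. Let $\alpha_w$ be this quantity for the last points, that is, at the end of the stage. Lemma 2 gives $\alpha_w,\beta_w\le1$. If $w0$ is not admissible, both computations use the same spare, so $\alpha_{w0}=0$.

Fix $w\in B_r$ with $cw$ in stage $i$. Let $\tau_k$ be the level of move $k$ of $\xi_w$, and $\gamma_k$ its law restricted to the stage. Put
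$$I_w(u)=2\rho\sum_{k\ge1}\int_{\ell_{i-1}}^u\beta_{wk}(v)\,\gamma_k(dv).$$
We claim that
$$\beta_w(u)\le\alpha_{w0}+I_w(u),\qquad \mathrm P[\xi_w\ne\xi'_w]\le\alpha_{w0}+I_w(\ell_i),\tag{3}$$
$$\alpha_w\le\Big(2e^{-\Delta_i/2}+\sqrt{\rho(1+\Delta_i)}\Big)\alpha_{w0}+I_w(\ell_i).\tag{4}$$
By symmetry it suffices to treat the laws of $\xi_w$. We apply Lemma 2 at $cw$, with $\mathcal U$ the subtree of $\mathcal T\cup\mathcal T'$ rooted at $w$.

*Proof of (3).* Let $\mathcal D_k$ be the event that the two sequences of positions first differ at index $k$. Up to that move both paths use the same candidates, so $\mathcal D_k\in\mathcal F_k$. The law of $x_0$ restricted to $\mathcal D_0$ has norm at most $\alpha_{w0}$.

For $k\ge1$, the event $\mathcal D_k$ requires different starting points and a rejection by at least one path. Let $\nu,\nu'$ be the two measures defining $\beta_{wk}(v)$. The pair of inputs number $k$ is independent of $\mathcal F_{k-1}$, $Z$ and $U_k$. Distinguishing whether the first path rejects or only the second does, we get
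$$\mathrm P[\mathcal D_k,\ \tau_k\in dv,\ x_k\in\cdot\,]\le\gamma_k(dv)\big\{\nu(K_v-\mu_v)_++\nu'(K_v-\mu_v)_-\big\}.$$
By (2), the measure in braces has norm at most $2\rho\beta_{wk}(v)$. Summing masses gives the second part of (3).

A difference at level $u$ requires either $\mathcal D_0$ or some $\mathcal D_k\cap\{\tau_k\le u\}$. On such an event, $\xi_w(u)$ has law $P_u(x_k,\cdot)$ given $\mathcal F_k$. The first part of (3) follows from (2) and Minkowski's inequality.

*Proof of (4).* Only the contribution of $\mathcal D_0$ needs a better bound. We split it into three cases.

- If $g(x_0)>\ell_i$, the first path does not move. Restricting a measure to $\{g>\ell_i\}$ and changing the reference from $\mu_{\ell_{i-1}}$ to $\mu_{\ell_i}$ multiplies its norm by at most $e^{-\Delta_i/2}$. This case contributes at most $e^{-\Delta_i/2}\alpha_{w0}$.
- The case $g(x_0)\le\ell_i<g(x'_0)$ has probability at most $e^{-\Delta_i/2}\alpha_{w0}$, by the Cauchy–Schwarz inequality. Given $\mathcal F_0$, the last point of the first path has law $\mu_{\ell_i}$. The contribution is at most that probability.
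- If both paths move and neither rejects a candidate, both end at $Z$. Given $\mathcal F_0$, each makes at most $1+\Delta_i$ moves on average, and each move is a rejection with conditional probability at most $\rho/2$. A rejection thus occurs with conditional probability at most $\rho(1+\Delta_i)$. On that event, the conditional law of the last point has density at most 1 with respect to $\mu_{\ell_i}$, hence norm at most $\sqrt{\rho(1+\Delta_i)}$. Finally $\mathrm P[\mathcal D_0]\le\alpha_{w0}$.

Adding the three bounds gives (4).

*Solving the recursion.* Put $\chi_w=(h(w)/r)^s$ and
$$Q(u)=\sum_{k\ge1}(k+2)^s\gamma_k\big((\ell_{i-1},u]\big).$$
The function $Q$ is continuous. If $\Pi$ is Poisson with mean $\Delta_i$, the identity $\mathrm E[\Pi^j]=\Delta_i\mathrm E[(\Pi+1)^{j-1}]$ gives $\|\Pi\|_{L^j}\le\Delta_i+j-1$ by induction. Therefore
$$Q(\ell_i)\le\mathrm E[(\Pi+2)^{s+1}]\le(\Delta_i+s+2)^{s+1}.$$
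We argue from the boundary of $B_r$ to the root. An admissible word outside $B_r$ has $\chi_w\ge1$, so it satisfies the bounds below.

Under (H1), $\alpha_{w0}=0$ and $2\rho\le4$. If the children of $w$ satisfy $\beta_{wk}(u)\le\chi_{wk}e^{4Q(u)}$, then
$$\beta_w(u)\le I_w(u)\le\chi_w\int_{-\infty}^u4e^{4Q}\,dQ\le\chi_we^{4Q(u)} .$$
At the root, (3) gives the lemma with $C=e^{4Q(q)}$.

Under (H2), since $s\ge12$, the assumptions imply
$$2^{s+2}\rho\,Q(\ell_i)\le\tfrac12\quad(i\le n),\qquad 2^s\Big(2e^{-\Delta_i/2}+\sqrt{\rho(1+\Delta_i)}\Big)\le\tfrac12\quad(i<n).$$
We show that $\beta_w\le2^{s+1}\chi_w$, and that $\alpha_w\le\chi_w$ in stages $i<n$. If the children of $w$ satisfy these bounds, then $\alpha_{w0}\le2^s\chi_w$ and $I_w\le\chi_w/2$. So (3) and (4) give the bounds at $w$. At the root, (3) gives the lemma with $C=2^{s+1}$. ∎

### A.3. Proof of Theorem 1

Let $H=\sqrt m\ge N^{1/6}$. By enlarging $C$ we may assume $H>2$. Put $\widetilde\xi_c=\xi[c,B_H]$, and let $\widetilde M$ be the total number of moves of these $nN$ paths. Each is ideal by Lemma 2, so $\mathrm E[\widetilde M]=N\sum_i\Delta_i=Nt$.

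*The local paths solve (1).* Let $\mathcal T^+$ consist of the empty word and the admissible words $kw$ with $k+2<H$ and $h(w)<H$. Then $B_H\subseteq\mathcal T^+\subseteq B_m$, so $\mathcal T^+$ is a tree. For admissible $k<H-2$, input $k$ at its root comes from $\widetilde\xi_{ck}$.

Call $c$ *good* if $\xi[c,\mathcal T^+]=\widetilde\xi_c$ and this path has fewer than $H-2$ moves. At a good cell, the family $(\widetilde\xi_c)$ satisfies (1). By Lemma 3 and a Poisson moment bound, a given cell fails to be good with probability at most $CH^{-s}$. Outside an event of probability
$$CnNH^{-s}\le CnN^{-a},$$
all cells are good. The run then coincides with $(\widetilde\xi_c)$, and $M=\widetilde M$.

*The whole path.* The cells visited by one particle are $c0^j$, $0\le j<n$, for some cell $c$ of stage $n$. Let $\mathcal T^*$ be the prefix-closed set of admissible words $0^jw$ with $h(w)<H$. We check that it is a tree.

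Suppose $c0^jw=c0^{j'}w'$ with $j\le j'$. The stages agree, so $w$ contains at least $j'-j$ zeros and $2^{j'-j}<H$. The words $w$ and $0^{j'-j}w'$ then have $h<m$ and the same matrix modulo $m$. By Lemma 1 they are equal.

By Lemma 2 with $k=0$, the paths computed on $\mathcal T^*$ at $0^{n-1},\dots,0,\emptyset$ join into one ideal path. By Lemma 3, the path at $0^j$ equals $\widetilde\xi_{c0^j}$ except with probability $CH^{-s}$. With the previous step, this proves assertion 1.

*The variance.* Let $r_j=\min(2^j,H)$ for $j\ge1$, and let $M_c^j$ be the number of moves of $\xi[c,B_{r_j}]$. Since $B_2=\{\emptyset\}$, the $M_c^1$ are independent, and their sum has variance $Nt\le CnN$.

For $r_j<H$, put $W_c^j=M_c^{j+1}-M_c^j$. Lemma 3, the Cauchy–Schwarz inequality and the Poisson fourth moments give $\mathrm E[(W_c^j)^2]\le Cr_j^{-s/2}$. By Lemma 1, $W_c^j$ depends on at most $3r_{j+1}^2$ of the collections $\omega_{c'}$. Each collection enters at most $3r_{j+1}^2$ of the $W_c^j$, because $c\mapsto cw$ is injective. Hence $W_c^j$ is correlated with at most $9r_{j+1}^4$ of these variables, and
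$$\operatorname{var}\Big[\sum_cW_c^j\Big]\le CnN\,r_j^{4-s/2}\le CnN\,4^{-j}.$$
Summing standard deviations over $j$ gives $\operatorname{var}[\widetilde M]\le CnN$. ∎

### A.4. Proof of Corollary 1

Let $x=Nn_c$. We may assume $x\ge n$, as the first bound is trivial otherwise. Except with probability $Cn\,n_cN^{-a}$, every count equals its coupled variable. In that case
$$-\log\widehat p=\frac{\kappa}{x}\sum_j\widetilde M_j,\qquad \kappa=-x\log(1-1/x)\in[1,1+1/x].$$
Since $t\le Cn$, the right-hand side has mean square distance from $t$ at most $Cn/x+t^2/x^2\le Cn/x$. Markov's inequality gives the first bound.

The second is the Cauchy–Schwarz inequality applied to $Nb_N=\mathrm E[(M-\widetilde M)\mathbf 1_{M\ne\widetilde M}]$. ∎

### A.5. Proof of Theorem 2

Here $C$ denotes absolute constants. Reveal only the signs $\sigma_1,\dots,\sigma_N$ and the genealogy as the level $u$ increases. Particle $i$ then moves at rate $1+\theta\sigma_i$. It takes its donor's sign with probability $\lambda$, and otherwise a fresh sign of mean $y(u)=\mu_u(\sigma)$. We have $y'=-\theta(1-y^2)$ and $\Lambda'=1+\theta y$.

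Put $z=N^{-1}\sum_i\sigma_i$, $D=z-y$ and $f(u)=\mathrm E[D(u)]$. For $q\ge2$,
$$b_N=\frac12\int_1^{1+\varepsilon}f(u)\,du .\tag{5}$$
Enlarging the window does not change the process before $1+\varepsilon$, so we study $f$ with $\theta=1/2$ on $[1,2]$.

*The drift.* Let $E_i$ consist of $i$ and, under Walter's rule, its sons. Each point has at most one father, so $\sum_i|E_i|\le2N$. If $\bar\sigma_i$ is the mean sign of the donor that $i$ would choose, then
$$N(\bar\sigma_i-z)=\sum_{j\in E_i}(\bar\sigma_i-\sigma_j).$$
This also holds when $E_i$ is the whole population. The drift of $D$ is therefore
$$\frac1N\sum_i(1+\theta\sigma_i)\big(\lambda\bar\sigma_i+(1-\lambda)y-\sigma_i\big)-y'=\phi D+\lambda\theta D^2+\frac\lambda N\,\Xi,\tag{6}$$
where $\phi=\theta y+\lambda(1+\theta y)-1$ and
$$\Xi=\frac1N\sum_i(1+\theta\sigma_i)\sum_{j\in E_i}(\bar\sigma_i-\sigma_j),\qquad|\Xi|\le6 .$$

*Its mean at level 1.* Up to level 1 the genealogy does not depend on the signs, and the law of the signs is symmetric. Thus $f(1)=0$, and the left side of (6) gives $f'(1+)=\frac\lambda2\mathrm E[\sigma_1\bar\sigma_1]$.

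Given the genealogy, two points at distance $d$ in it have sign correlation $\lambda^d$, and unrelated points have correlation zero. At level 1, particle 1 has a father which is still in place with probability $\int_0^1e^{-2(1-v)}dv\ge2/5$. Both rules then select that father with probability at least $1/N$. Hence
$$f'(1+)\ge\lambda^2/(5N).\tag{7}$$

*Its variation after level 1.* The jumps of $D$ have size at most $2/N$ and total rate at most $3N/2$. With (6) this gives
$$\Big|\frac d{du}\mathrm E[D^2]\Big|\le C\big(\mathrm E[D^2]+1/N\big).$$
Since $\mathrm E[D(0)^2]=1/N$, Gronwall's lemma shows that $\mathrm E[D^2]$ and its derivative are $O(1/N)$ on $[0,2]$. Applying it to (6) gives $|f(u)|\le C(u-1)/N$ on $[1,2]$.

Let $\Xi_0$ be $\Xi$ with $z$ in place of $\bar\sigma_i$. Then $|\Xi-\Xi_0|\le3N^{-2}\sum_i|E_i|^2$. At most three indices have $|E_i|>N/2$, so any given particle is chosen as a donor at rate at most $\frac32(3+2)$. It follows that $\mathrm E[|E_i|^2]\le C$ and $\mathrm E|\Xi-\Xi_0|\le C/N$ on $[0,2]$.

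A move of particle $i$ changes $\Xi_0$ by at most $C|E_i|/N$, so $\mathrm E[\Xi_0]$ is $C$-Lipschitz on $[1,2]$. Inserting these bounds in (6) yields
$$N\,|f'(u)-f'(1+)|\le C(u-1)+C/N,\qquad 1<u<2 .$$

By (7), if $\varepsilon$ is a small multiple of $\lambda^2$ and $N$ exceeds a large multiple of $\lambda^{-2}$, then $f'\ge\lambda^2/(10N)$ on $(1,1+\varepsilon)$. Equation (5) gives $b_N\ge\lambda^2\varepsilon^2/(40N)$.

Under Algorithm 2 each particle also moves at rate at most $3/2$, so $\|M/N\|_{L^2}$ is bounded in $N$. The last assertion follows from Corollary 1 with $2a$ in place of $a$. ∎
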